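# Minimal Cuts Determine the Price of Unsplittable Shortest Path Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an unsplittable shortest path routing (USPR), every commodity follows its unique shortest path with respect to one common metric. We ask how much this policy can cost in a *given* digraph. Let $\beta$ be the largest size of an inclusion-wise minimal cut between the terminals of a commodity. We prove that, for every digraph and commodity set, the worst ratio between the optimal congestions of USPR and of fractional multicommodity flow, over all capacities and demands, is exactly $\beta$. This is also the worst ratio for unsplittable flows, whose paths need not come from a metric. If each demand is divided equally among $r$ metrics, the ratio is exactly $1+(\beta-1)/r$.

Metrics meeting these bounds can be computed in time polynomial in the input size and $r$. This lowers Bley's approximation guarantee for Min-Con-USPR from $|A|$ to $\beta$ in general, and from 3 to 2 on bidirected rings. For all fixed $\beta\ge2$, $r\ge1$ and $\epsilon>0$, the factor $1+(\beta-1)/r-\epsilon$ is $\mathcal{NP}$-hard to achieve, even on acyclic digraphs with unit demands and at most $\beta$ paths between any two nodes. Our arc lengths have polynomial encoding size but may be exponentially large, which is unavoidable already for $\beta=3$.

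**Keywords:** Shortest Path Routing, Unsplittable Flow, Bonds, Approximation

## 1 Introduction

The operator of an OSPF or IS-IS network controls its routes only through the link lengths. When traffic may not be split, these lengths must single out one shortest path per commodity. The problem Min-Con-USPR asks for lengths that do so with the least congestion, that is, with the smallest maximum ratio of flow to capacity.

Bley [7] showed that USPR can be worse than unsplittable flow routing by a factor of $\Omega(|V|^2)$, and that Min-Con-USPR is $\mathcal{NP}$-hard to approximate within $|V|^{1-\epsilon}$. He gave approximation algorithms with ratio $\min\{|A|,|K|\}$ in general, 2 on undirected cycles, and 3 on bidirected rings. We know of no later improvement of these ratios. An operator, however, has one fixed topology. What is the worst loss that USPR can cause in *that* topology?

The bidirected ring already shows the difficulty. Each commodity has two paths, so choosing the one that carries more fractional flow loses a factor of at most 2. But the chosen paths need not be shortest paths for any metric [7, Example 5.6], and Bley's repair raises the factor to 3. We show that the extra loss can always be avoided. In every digraph, the worst-case price of USPR equals the worst-case price of not splitting flows, and both equal the size $\beta$ of a largest minimal cut.

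The path systems that arise from metrics are studied by Ben-Ameur and Gourdin [4] and Bodwin [8]. Wang, Wang and Zhang [18] use LP duality to realize optimal flows on shortest paths, with arbitrary splitting among tied paths. Our algorithm also takes its lengths from dual variables, and its task is to break the ties. It does so by the successive max-min programs familiar from fair rate allocation [6] and the nucleolus [16]. The use of several metrics is known as multi-topology routing [15]. The constraint problem behind our hardness result is of the type studied in [2, 9, 13].

Section 2 defines the problems and the parameter $\beta$. Section 3 states the exact ratio and gives the instances attaining it. Section 4 proves that no polynomial algorithm has a better guarantee in terms of $\beta$, unless $\mathcal P=\mathcal{NP}$.

Section 5 contains the main step. We redistribute a multicommodity flow among its commodities, without increasing any arc load, so that one metric makes a thickest path of each commodity's own flow its unique shortest path. This yields the upper bounds, as well as approximations for the network design problems of [7]. Section 6 treats special cases. Table 1 lists the results.

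| | Bley [7] | This paper |
|---|---|---|
| Worst ratio to fractional flow in a fixed digraph | at most $\lvert A\rvert$; at most 3 on bidirected rings | exactly $\beta$; exactly 2 on bidirected rings |
| Min-Con-USPR | $\min\{\lvert A\rvert,\lvert K\rvert\}$ | $\beta$, and $\beta-\epsilon$ is hard |
| The same with $r$ metrics | – | $1+(\beta-1)/r$, and any smaller constant is hard |
| Cap-USPR | 4 on bidirected rings | $2\beta$ |
| FC-USPR | $\mathcal{NPO}$-complete | $\beta$, exceeding capacities by a factor of at most $\beta$ |

Table 1: Results for digraphs. Hardness holds for each fixed $\beta\ge2$ and $r\ge1$.

## 2 Routing problems and minimal cuts

Let $D=(V,A)$ be a simple digraph with positive integer capacities $c_a$. Each commodity $k\in K$ has an integer demand $d_k\ge0$ and distinct terminals $s_k,t_k$, which are joined by at least one path. Some demand is positive. Paths are simple and are identified with their arc sets. A *$k$-path* is an $(s_k,t_k)$-path. We write $\chi^P$ for the incidence vector of $P$, $y(P)=\sum_{a\in P}y_a$, and $[n]=\{1,\dots,n\}$.

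A *flow* is a family $x=(x^k)_{k\in K}$ in which $x^k\in\mathbb R_+^A$ is an $(s_k,t_k)$-flow of value one, possibly containing cycles. Its loads are $f_a(x)=\sum_kd_kx^k_a$, and it *respects* $c$ if $f(x)\le c$. The least congestion $\max_af_a(x)/c_a$ of a flow is $L^{MCF}$.

A *metric* is a vector $\lambda$ of positive integer arc lengths. It defines a USPR if each commodity has a unique shortest path $\Phi_k(\lambda)$. Its loads are then $f(\lambda)=\sum_kd_k\chi^{\Phi_k(\lambda)}$.

> **Problem:** $r$-Min-Con-USPR
>
> **Instance:** $D$, $K$, capacities $c$ and demands $d$.
>
> **Solution:** Metrics $\lambda^1,\dots,\lambda^r$, each defining a USPR.
>
> **Objective:** Minimize $\max_a \frac1{r c_a}\sum_{i=1}^r f_a(\lambda^i)$.

The case $r=1$ is Min-Con-USPR. We denote the optimal value by $L_r^{USPR}$. If each commodity may instead divide its demand equally among any $r$ paths, not necessarily distinct, the optimal value is $L_r^{UFP}$. Clearly
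$$L^{MCF}\le L_r^{UFP}\le L_r^{USPR}.$$

**Definition 2.1** A *$k$-cut* is an arc set that meets every $k$-path. The *bond number* $\beta=\beta(D,K)$ is the largest size of an inclusion-wise minimal $k$-cut, over all $k\in K$.

For every arc $a$ of a minimal $k$-cut $C$, there is a $k$-path $P_a$ with $P_a\cap C=\{a\}$. Hence $\beta$ is at most the largest number of paths of a commodity. It can be far smaller, since joining digraphs in series multiplies the numbers of paths but creates no larger minimal cut.

The *thickness* of a path $P$ in a vector $y$ is $\min_{a\in P}y_a$.

**Lemma 2.2** *Every $(s_k,t_k)$-flow $y$ of value one has a $k$-path of thickness at least $1/\beta$.*

**Proof.** Otherwise the arcs with $y_a<1/\beta$ contain a minimal $k$-cut $C$, and $y(C)<|C|/\beta\le1$. But flow decomposition gives $y(C)\ge1$. □

## 3 Relation to other routing schemes

**Theorem 3.1** *For every digraph $D$, commodity set $K$ and integer $r\ge1$,*
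$$\max_{c,d}\frac{L_r^{USPR}}{L^{MCF}}=\max_{c,d}\frac{L_r^{UFP}}{L^{MCF}}=1+\frac{\beta-1}{r}.$$

**Proof.** The upper bound is Corollary 5.3. For the lower bound, let $\{a_1,\dots,a_\beta\}$ be a minimal $k$-cut, and put
$$n_1=r,\qquad n_2=\dots=n_\beta=1. \tag{1}$$
Give $a_j$ capacity $n_j$ and all other arcs capacity $r+\beta-1$. Let $d_k=r+\beta-1$, and let all other demands be zero. Sending $n_j$ units along $P_{a_j}$ for each $j$ shows that $L^{MCF}\le1$.

Among any $r$ paths for $k$, either all contain $a_1$, or one contains some $a_j$ with $j\ge2$. In both cases some $a_j$ carries at least $n_j(r+\beta-1)/r$ units. □

The unsplittable source-invariant routings of [7] lie between unsplittable flows and USPRs, so their worst ratio is $\beta$ as well.

The upper bound cannot be obtained from a metric that ignores the demands, as an example of Azar et al. [3] shows. Take nodes $v_1,\dots,v_n$ with arcs to a sink $t$, and for each pair $i<j$ a source with arcs to $v_i$ and $v_j$. All capacities are one, and $\beta=2$. Any fixed routing sends at least $(n-1)/2$ sources through some $v_i$, although unit demands at these sources can be routed to $t$ with congestion one.

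Nor can the upper bound be obtained with short integer lengths. The digraph in the next proof, and the inequality that it forces, are due to Bernstein, Bodwin and Wein [5]. We only add capacities and demands.

**Proposition 3.2** *For all integers $n\ge2$ and $Q\ge1$, there is an instance with $3n$ nodes and $\beta\le3$ in which every USPR of congestion less than $Q\cdot L^{MCF}$ has an arc of length greater than $2^{n-1}$.*

**Proof.** Take nodes $v_{i,j}$ for $i\in[n]$ and $j\in\mathbb Z_3$, and let $M=2Q$. The triangle $R_i$ consists of the arcs $(v_{i,j},v_{i,j+(-1)^i})$, each of capacity $2M^{i-1}$. For $i<n$, add cross arcs $(v_{i,j},v_{i+1,j})$ of capacity $M^i$, and commodities $(v_{i,j},v_{i+1,j+(-1)^i})$ of demand $M^i$.

Each commodity has three paths. One of them consists of a cross arc and two arcs of $R_{i+1}$. Using these paths gives congestion one, so $L^{MCF}\le 1$. The other two paths meet $R_i$ and cause congestion at least $Q$.

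Thus the first path must be shorter than the path consisting of one arc of $R_i$ and a cross arc. In the sum of these inequalities over $j$, the cross arcs cancel, leaving $2\lambda(R_{i+1})<\lambda(R_i)$. Hence $\lambda(R_1)>3\cdot2^{n-1}$. □

## 4 Inapproximability results

**Theorem 4.1** *Fix integers $\beta\ge2$ and $r\ge1$, and let $\epsilon>0$. It is $\mathcal{NP}$-hard to distinguish instances with $L_1^{USPR}\le1$ from instances with $L_r^{UFP}\ge1+(\beta-1)/r-\epsilon$. This holds for acyclic digraphs with unit demands and at most $\beta$ paths between any two nodes. For $r=1$, all capacities may also be taken equal.*

Since $L_r^{USPR}\le L_1^{USPR}$, the theorem applies both to $r$-Min-Con-USPR and to its unsplittable flow counterpart.

### 4.1 A constraint problem

Fix a positive rational probability vector $(p_1,\dots,p_\beta)$ and a rational $\delta$ with $0<2\delta<\min_jp_j$. We consider variables with values in $[\beta]$. A *literal* $(v,j)$ is true if the variable $v$ has value $j$. A *constraint* $C$ is a list of $h$ literals, and $p(C)$ is the sum of the numbers $p_j$ over this list. A system of constraints is

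- *light* if some assignment makes at most $p(C)+2\delta h$ literals true in every constraint $C$;
- *saturated* if every assignment makes all literals of some constraint true.

For uniform $p$, hardness results of this kind are known from Austrin, Guruswami and Håstad [2], Guruswami and Lee [13], and, in sharp form, Brandts, Wrochna and Živný [9]. We need general $p$ and boundedly many occurrences of each variable. We therefore give a direct proof, in the style of Feige's set cover reduction [12].

We use the following consequence of the PCP theorem [1] and parallel repetition [17]; see [12] for the degree bound.

**Label Cover.** *For every $\eta>0$, there are finite sets $\Sigma,\Sigma'$ and a constant $\Delta_0$ for which the following problem is $\mathcal{NP}$-hard. The input is a simple bipartite graph $(U,U',E)$ with all degrees between $1$ and $\Delta_0$, and a map $\pi_{uu'}:\Sigma\to\Sigma'$ for each edge. Labels $\sigma_u\in\Sigma$ and $\tau_{u'}\in\Sigma'$ satisfy the edge $uu'$ if $\pi_{uu'}(\sigma_u)=\tau_{u'}$. The task is to distinguish inputs in which some labeling satisfies all edges from inputs in which every labeling satisfies at most an $\eta$-fraction.*

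**Lemma 4.2** *Let $\nu,\nu'$ be probability distributions on $\Sigma'$. Suppose that for every $g:\Sigma'\to[\beta]$ there is a value $j$ such that both $\nu(g=j)$ and $\nu'(g=j)$ are at least $p_j+\delta$. Then $\sum_\tau\nu(\tau)\nu'(\tau)\ge\delta^3/16$.*

**Proof.** Suppose that the sum is smaller. Let $\gamma=\delta^2/8$, $H=\{\tau:\nu(\tau)\ge\gamma\}$ and $H'=\{\tau:\nu'(\tau)\ge\gamma\}$. Then $\nu(H')<\delta/2$ and $\nu'(H)<\delta/2$.

Set $g=1$ on $H$ and $g=2$ on $H'\setminus H$. Choose the remaining values independently according to $p$. Among these remaining labels, let $Y_1$ be the $\nu'$-mass of those with value 1. For $j\ge2$, let $Y_j$ be the $\nu$-mass of those with value $j$.

Each $Y_j$ has mean at most $p_j$ and variance at most $p_j\gamma$. By Chebyshev's inequality, the probability that $Y_j\ge p_j+\delta/2$ for some $j$ is at most $4\gamma/\delta^2=1/2$. So some $g$ satisfies $\nu'(g=1)<p_1+\delta$ and $\nu(g=j)<p_j+\delta$ for all $j\ge2$, a contradiction. □

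**Lemma 4.3** *There are constants $h\ge1/\delta$ and $\Delta$ such that it is $\mathcal{NP}$-hard to distinguish light from saturated systems in which each variable occurs at most $\Delta$ times.*

**Proof.** Take a Label Cover instance with $\eta=\delta^3/32$. Introduce a variable $(u',g)$ for each $u'\in U'$ and each $g:\Sigma'\to[\beta]$. For $u\in U$, let $X_u$ be the set of variables at the neighbors of $u$. Put $h=\lceil\Delta_0\beta^{|\Sigma'|}/\delta\rceil$, so that $|X_u|\le\delta h$.

Each $\sigma\in\Sigma$ defines a *local assignment* on $X_u$, which gives $(u',g)$ the value $g(\pi_{uu'}(\sigma))$. For each $u$, include as a constraint every list $C$ of $h$ literals over $X_u$ in which each local assignment makes at most $p(C)+2\delta h$ literals true. Every variable occurs a bounded number of times.

If a labeling satisfies all edges, then the assignment $(u',g)\mapsto g(\tau_{u'})$ restricts to a local assignment on every $X_u$. Hence the system is light.

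Conversely, suppose that an assignment $F$ makes no constraint entirely true. For fixed $u$, consider the matrix with rows $\sigma\in\Sigma$, columns $v=(u',g)\in X_u$, and entries
$$\mathbf 1\big[g(\pi_{uu'}(\sigma))=F(v)\big]-p_{F(v)}\ \in[-1,1].$$
Suppose that some distribution on the columns gave every row an average below $\delta$. Round it to a distribution with probabilities in $\frac1h\mathbb Z$. This can be done with $\ell_1$-error at most $|X_u|/h\le\delta$. The result describes a list of $h$ literals $(v,F(v))$ that is one of our constraints and is entirely true under $F$. This is impossible.

By the minimax theorem, there is therefore a distribution $\nu_u$ on $\Sigma$ that gives every column an average of at least $\delta$. Its image $\nu_{uu'}$ under $\pi_{uu'}$ satisfies
$$\nu_{uu'}\big(g=F(u',g)\big)\ge p_{F(u',g)}+\delta\qquad\text{for all }g.$$
Thus Lemma 4.2 applies to any two such images at the same node $u'$. Independently draw each $\sigma_u$ from $\nu_u$, and each $\tau_{u'}$ from one fixed image at $u'$. Every edge is satisfied with probability at least $\delta^3/16>\eta$. Consequently, negative Label Cover instances yield saturated systems. □

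### 4.2 Removing short cycles

A direct translation into a digraph would create unintended paths. We exclude them by a bounded-degree version of the sparsification technique of Feder and Vardi [11], which Kun [14] derandomized. The *incidence graph* of a system joins each constraint to its variables.

**Lemma 4.4** *There is a constant $\ell$ such that the problem of Lemma 4.3 is $\mathcal{NP}$-hard for systems with the following properties.*

*(i) The $h$ variables of each constraint are distinct.*

*(ii) Each constraint has a level in $[\ell]$, and constraints sharing a variable have different levels.*

*(iii) The incidence graph has no cycle through at most $2\ell$ constraints.*

**Proof.** Define the constants
$$\rho=(2\beta)^h,\qquad m=4\beta h\rho,\qquad \ell=h\Delta m,\qquad N=4\beta h\ell^{2\ell}.$$
Replace every variable by $N$ copies. We process the old constraints one at a time. Let $C$ be the current one, with variables $v_1,\dots,v_h$. A tuple in which the $i$-th entry is a copy of $v_i$ defines a *copy of $C$*, with the same prescribed values.

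Call two new variables adjacent if they share a constraint added so far. A tuple is *admissible* if its entries have pairwise distance greater than $2\ell$, and if, for each $i$, its $i$-th entry has appeared fewer than $m$ times in position $i$ of a copy of $C$.

We add only admissible tuples. This preserves (i) and (iii), and keeps each variable in at most $\Delta m$ constraints. In particular, each variable has fewer than $\ell$ neighbors, so a ball of radius $2\ell$ contains at most $\ell^{2\ell}$ variables. Each constraint meets fewer than $\ell$ others, so levels as in (ii) can be assigned greedily at the end.

A *box* is a product $S_1\times\dots\times S_h$, where $S_i$ consists of at least $N/\beta$ copies of $v_i$. There are at most $2^{hN}$ boxes. While some box contains no chosen tuple, we choose an admissible tuple lying in as many such boxes as possible.

During the first $h\rho N$ steps, the multiplicity condition excludes at most $h\rho N/m=N/(4\beta)$ copies in each position. Given the earlier entries of a tuple, the distance condition excludes at most $h\ell^{2\ell}=N/(4\beta)$ more. So every box contains at least $(N/(2\beta))^h=N^h/\rho$ admissible tuples. By averaging, each step hits at least a $1/\rho$-fraction of the remaining boxes. As $2^{hN}(1-1/\rho)^{h\rho N}<1$, all boxes are hit within $h\rho N$ steps. Since $N$ is constant, the construction takes polynomial time.

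A light system stays light, because all copies of a variable can be given its value. Now suppose that the old system is saturated, and take any assignment of the copies. Give each old variable a most frequent value among its copies. Some old constraint is then entirely true. The copies having these values form a box, and a chosen tuple in this box is an entirely true new constraint. □

### 4.3 The routing instance

**Proof of Theorem 4.1.** Let $p_j=n_j/(r+\beta-1)$ with $n_j$ as in (1), and take a system as in Lemma 4.4.

For each constraint $C$, create an arc $a_C$ with two new end nodes and capacity $\lfloor p(C)+2\delta h\rfloor$. For each variable $v$, create a commodity of demand one with new terminals $s_v,t_v$. For each $j\in[\beta]$, build a path $P_{v,j}$ as follows. It starts at $s_v$, visits a new private node, traverses the arcs $a_C$ with $(v,j)\in C$ in order of increasing level, and ends at $t_v$.

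The new connecting arcs of $P_{v,j}$ are said to be *owned* by $v$. They have capacity $\lfloor h/(r+\beta-1)+2\delta h\rfloor\ge1$. For $r=1$, all capacities coincide. The digraph is acyclic by (ii) and simple by (iii). By (i), the $\beta$ paths of a variable are internally node-disjoint.

We first show that there are no unintended alternatives. Two distinct paths with the same ends contain distinct, internally disjoint subpaths $R,R'$ with common ends. The undirected cycle $R\cup R'$ meets the end nodes of at most $2\ell$ arcs $a_C$, since levels increase along directed paths. If it contains both ends of $a_C$, it contains $a_C$. Otherwise $R$ would start at the head of $a_C$ and end at its tail, contradicting acyclicity.

Contracting the arcs $a_C$ therefore leaves a cycle of connecting arcs that passes each constraint at most once. Along this cycle, the owner can change only at a constraint. If it changed at all, the successive owners and the constraints between them would form a closed trail in the incidence graph, contradicting (iii).

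Hence $R\cup R'$ lies in $\bigcup_jP_{v,j}$ for a single $v$, and so $R$ and $R'$ are two of the paths $P_{v,j}$. As $s_v$ is a source and $t_v$ is a sink, they are the two original paths. Thus commodity $v$ has exactly the paths $P_{v,1},\dots,P_{v,\beta}$, and any other pair of nodes is joined by at most one path.

Suppose that the system is light, as witnessed by an assignment $F$. Give length $|A|$ to the first arc of every $P_{v,j}$ with $j\ne F(v)$, and length one to all other arcs. The unique shortest paths are the paths $P_{v,F(v)}$, and they respect all capacities.

Suppose that the system is saturated, and let each commodity choose $r$ paths. Each $v$ chooses some $P_{v,j}$ at least $n_j$ times, and we set $F(v)=j$. This path carries at least $n_j/r=\alpha p_j$ units, where $\alpha=1+(\beta-1)/r$. Some constraint $C$ is entirely true under $F$. Since $p(C)\ge h/(r+\beta-1)$, the congestion of $a_C$ is at least
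$$\frac{\alpha\,p(C)}{p(C)+2\delta h}\ \ge\ \frac{\alpha}{1+2\delta(r+\beta-1)}.$$
This exceeds $\alpha-\epsilon$ for sufficiently small $\delta$. □

## 5 Approximation algorithms

In this section we discard commodities of demand zero. This is harmless, since our metrics have unique shortest paths between all connected pairs of nodes.

### 5.1 Rounding a flow to a metric

Thickest paths chosen separately for each commodity need not be compatible with a metric. The next theorem shows that they become compatible once the flow has been suitably redistributed. The set $Z$ is needed only in Section 5.3.

**Theorem 5.1** *Let $x$ be a rational flow respecting $c\in\mathbb Q_+^A$. Let $Z\subseteq A$ be such that every commodity has a path avoiding $Z$. In polynomial time, one can compute a flow $y$ and a metric $\lambda$ such that*

*(i) $y$ respects $c$, and $y^k_a=x^k_a$ for all $k\in K$ and $a\in Z$;*

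*(ii) all shortest paths with respect to $\lambda$ are unique;*

*(iii) for every $k$, the path $\Phi_k(\lambda)$ avoids $Z$ and has maximum thickness in $y^k$ among the $k$-paths avoiding $Z$.*

The algorithm keeps a flow $y$ and, for each commodity, a set $B_k$ of *free* arcs. It raises the smallest flow value on a free arc as far as possible, by solving
$$
\begin{aligned}
\max\ \ &\theta &&\text{(FILL-LP)}\\
&\xi^k \text{ satisfies the conservation equations of a unit } (s_k,t_k)\text{-flow} &&\forall k\\
&\textstyle\sum_k d_k\xi^k_a\le c_a &&\forall a\in A\\
&\xi^k_a\ge\theta &&\forall k,\ a\in B_k\\
&\xi^k_a=y^k_a &&\forall k,\ a\notin B_k .
\end{aligned}
$$
No sign constraints are imposed. We denote the dual variables of the capacity constraints by $\omega_a\ge0$, and those of the constraints $\xi^k_a\ge\theta$ by $\mu^k_a\ge0$.

**Algorithm 5.1** FillAndPrice

1. Set $y:=x$, $\omega^0:=\chi^Z$, and $B_k:=A\setminus Z$ for all $k$.
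2. For $i=1,2,\dots$, while some $B_k$ is nonempty:
   - 2.1 Compute basic optimal primal and dual solutions $(\xi,\theta_i)$ and $(\omega^i,\mu)$ of (FILL-LP). Set $y:=\xi$.
   - 2.2 For each $k$ with $B_k\neq\emptyset$, let $T_k:=\{a\in B_k:\mu^k_a>0\}$. If $B_k\setminus T_k$ contains a $k$-path, set $B_k:=B_k\setminus T_k$. Otherwise *retire* $k$ by setting $B_k:=\emptyset$.
3. Let $q$ be the number of rounds. Scale each $\omega^i$ to an integer vector. Number the arcs, and set $\omega^{q+1}_a:=2^{\mathrm{idx}(a)}$.
4. With $M:=1+\max_i\omega^i(A)$, return $y$ and $\lambda:=\sum_{i=0}^{q+1}M^{q+1-i}\omega^i$.

**Proof of Theorem 5.1.** Put $\theta_0=0$. In round $i$, the current flow is feasible with $\theta=\theta_{i-1}$, and the capacities bound $\theta$ from above. Hence the optimum exists, and $0\le\theta_1\le\theta_2\le\cdots$. In particular, $y$ stays nonnegative, and (i) holds throughout.

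The dual constraints for $\theta$ and for the free variables read
$$\sum_k\sum_{a\in B_k}\mu^k_a=1,\qquad d_k\,\omega^i_{a}=\mu^k_{a}+\pi^k_{v'}-\pi^k_v\quad\text{for } a=(v,v')\in B_k, \tag{2}$$
where the $\pi^k$ are node potentials. By the first equation, some $T_k$ is nonempty. So there are at most $|K||A|$ rounds. By complementary slackness,
$$y^k_a=\theta_i\qquad\text{for all }a\in T_k, \tag{3}$$
and these values never change again.

We claim that, if $k$ is not retired at the start of round $i$, then the $k$-paths in $B_k$ are exactly the $k$-paths that lexicographically minimize
$$\big(\omega^0(P),\dots,\omega^{i-1}(P)\big).$$
This holds for $i=1$. Summing (2) along a $k$-path $P\subseteq B_k$ gives
$$d_k\,\omega^i(P)=\mu^k(P)+\pi^k_{t_k}-\pi^k_{s_k}.$$
If $k$ does not retire in round $i$, some such path has $\mu^k(P)=0$. The paths in $B_k$ that minimize $\omega^i$ are then exactly those avoiding $T_k$. The claim follows by induction.

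By the choice of $M$, comparing paths by $\lambda$ is the same as comparing them lexicographically by $\omega^0,\dots,\omega^{q+1}$. The last vector is positive and distinguishes any two arc sets. This proves (ii).

For (iii), let $k$ retire in round $i$, and let $B$ be its free set at the start of that round. The vector $y^k$ is not changed after round $i$. By the claim, $\Phi_k(\lambda)\subseteq B$. This path therefore avoids $Z$ and has thickness at least $\theta_i$.

On the other hand, no $k$-path is contained in $B\setminus T_k$. So every $k$-path avoiding $Z$ contains an arc that belonged to $T_k$ in some round $i'\le i$. By (3), its thickness is at most $\theta_{i'}\le\theta_i$. This proves (iii).

It remains to bound the sizes of the numbers. The coefficient matrices have entries $0,\pm1,d_k$, so their subdeterminants and the basic dual solutions have polynomial encoding size. By Cramer's rule, each round multiplies a common denominator of $c$ and $y$ by at most one such subdeterminant. Also $0\le y^k_a\le c_a$. As there are polynomially many rounds, all numbers, including $\lambda$, have polynomial encoding size. □

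### 5.2 The minimum congestion problem

With $Z=\emptyset$, Theorem 5.1 and Lemma 2.2 give $\chi^{\Phi_k(\lambda)}\le\beta y^k$ for every $k$, and hence $f(\lambda)\le\beta c$. If the rounding is repeated, the excess $\beta-1$ has to be paid only once.

**Theorem 5.2** *Given a rational flow $x$ and an integer $r\geq1$, one can compute metrics $\lambda^1,\dots,\lambda^r$, each defining a USPR, such that*
$$\sum_{i=1}^{j}f_a(\lambda^i)\le(j+\beta-1)\,f_a(x)\qquad\text{for all }a\in A,\ j\in[r].$$
*The running time is polynomial in the input size and $r$. The value of $\beta$ need not be known.*

**Proof.** We maintain metrics $\lambda^1,\dots,\lambda^j$ and an integer $b\le\beta$ such that some flow for the demands $bd$ respects
$$c^{j,b}:=(j+b)f(x)-\sum_{i\le j}f(\lambda^i).$$
Here $f$ always refers to the original demands $d$. Initially, $j=0$ and $b=1$.

In each step, we compute such a flow by linear programming and apply Theorem 5.1 to it, with demands $bd$ and $Z=\emptyset$. Let $y,\lambda$ be the result. Then $bf(y)\le c^{j,b}$.

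Suppose first that some $\Phi_k(\lambda)$ has thickness less than $1/b$ in $y^k$. By Lemma 2.2, $b<\beta$, and we increase $b$ by one. The flow $(by+x)/(b+1)$ shows that the invariant is preserved.

Otherwise, $by^k-\chi^{\Phi_k(\lambda)}\ge0$ for all $k$. We set $\lambda^{j+1}:=\lambda$. Since $f(\lambda)\le bf(y)\le c^{j,b}$,
$$\sum_{i\le j+1}f(\lambda^i)\le(j+b)f(x)\le(j+\beta)f(x),$$
as required. The vectors $\big(by^k-\chi^{\Phi_k(\lambda)}+x^k\big)/b$ form a flow that respects $c^{j+1,b}$ for the demands $bd$. So we may increase $j$ by one.

There are at most $r+\beta-1$ steps, and every vector $c^{j,b}$ has polynomial encoding size. □

Applying this to a flow of congestion $L^{MCF}$ completes the proof of Theorem 3.1.

**Corollary 5.3** *A solution of $r$-Min-Con-USPR with congestion at most $\big(1+(\beta-1)/r\big)L^{MCF}$ can be computed in time polynomial in the input size and $r$. In particular, Min-Con-USPR is approximable within $\beta$.*

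### 5.3 The network design problems

Both design problems of [7] have arc costs $w_a\ge0$. In Cap-USPR, one chooses integers $z_a\ge0$ and a USPR with $f_a(\lambda)\le c_az_a$ for all $a$, so as to minimize $\sum_aw_az_a$. In FC-USPR, one chooses a cheapest arc set that carries a USPR within the capacities $c$.

**Theorem 5.4** *Cap-USPR is approximable within $2\beta$. For every feasible instance of FC-USPR, one can compute in polynomial time an arc set of at most $\beta$ times the optimal cost, together with a USPR in it that satisfies $f(\lambda)\le\beta c$.*

**Proof.** Minimize $\sum_aw_az_a$ over flows $x$ and real vectors $z$ with $x^k_a\le z_a$ and $f_a(x)\le c_az_a$ for all $k$ and $a$. For FC-USPR, also require $z\le1$. The optimum is a lower bound for the respective problem.

For $b=1,2,\dots$, let $Z=\{a:z_a<1/b\}$. If every commodity has a path avoiding $Z$, apply Theorem 5.1 with capacities $c_az_a$. Stop as soon as every $\Phi_k(\lambda)$ has thickness at least $1/b$ in $y^k$.

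This happens for some $b\le\beta$. Indeed, for $b=\beta$ both $x^k$ and $y^k$ are smaller than $1/\beta$ on $Z$, so the paths provided by Lemma 2.2 avoid $Z$.

The resulting routing uses only arcs with $bz_a\ge1$, and it satisfies $f_a(\lambda)\le bc_az_a$. For Cap-USPR, install $\lceil bz_a\rceil\le2bz_a$ units on each arc outside $Z$. For FC-USPR, choose $A\setminus Z$, which costs at most $b\sum_aw_az_a$. □

## 6 Special cases

### 6.1 Bidirected graphs

Let $C$ be a minimal $k$-cut, and let $S$ be the set of nodes reachable from $s_k$ without using $C$. By minimality, $C$ is the set of arcs leaving $S$. In particular, $\beta\le\lfloor|V|^2/4\rfloor$.

Now let $D$ be the bidirection of a connected graph $G$. Then $G[S]$ is connected. The head of each arc of $C$ reaches $t_k$ without entering $S$, so $G-S$ is connected too. Thus $C$ corresponds to a *bond* of $G$, a cut with two connected sides. Conversely, every bond separating $s_k$ from $t_k$ gives a minimal $k$-cut.

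**Corollary 6.1** *Let $D$ be the bidirection of a connected graph $G$, and let $K$ contain all ordered pairs of distinct nodes. The worst ratio $L_1^{USPR}/L^{MCF}$ equals the size of a largest bond of $G$.*

Computing this ratio is therefore $\mathcal{NP}$-hard [10], although the algorithms above achieve it. Complete graphs show that the largest ratio on $n$ nodes is exactly $\lfloor n^2/4\rfloor$. At the other extreme, every bond lies within one block, which gives the following improvement of [7, Theorem 6.6].

**Corollary 6.2** *Min-Con-USPR is approximable within 2 on bidirected rings and, more generally, on bidirected graphs whose blocks are cycles or single edges. On a ring, no smaller factor holds relative to $L^{MCF}$.*

### 6.2 Undirected graphs

Theorems 3.1 and 5.2 also hold in undirected graphs, where $\beta$ is the largest size of a bond separating the terminals of a commodity. Replace each edge by two opposite arcs that share one capacity constraint in (FILL-LP), and number the edges rather than the arcs in Step 3. Every $\omega^i$ is then symmetric, and the proofs go through with loads counted per edge. For $r=1$, a bound by the largest bond of the whole graph also follows simply by routing on a maximum capacity spanning tree.

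## 7 Concluding remarks

In every digraph, the bond number determines the worst-case loss of USPR against fractional routing. The same number gives the approximability threshold of Min-Con-USPR on the class of digraph instances with that bond number. Both statements extend to $r$ equally used metrics, with $1+(\beta-1)/r$ in place of $\beta$.

Our hardness result is proved only for directed instances, and it does not apply to rings. We leave open whether the factor 2 can be beaten on bidirected rings by using a stronger lower bound than $L^{MCF}$. The digraph of Proposition 3.2 has cycles, and we also do not know whether polynomially bounded integer lengths achieve the factor $\beta$ in acyclic digraphs.
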